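# ROUNDED DATA, ADDITIVE STATISTICS AND CONDITIONAL MODEL CHECKING

Claude

*Autonomous unpublished manuscript*

A continuous model is often checked by conditioning on a sufficient statistic. This paper determines when the resulting conditional distribution is the limit of those obtained from data rounded to multiples of $1/N$, with the sample size fixed and the statistic evaluated exactly at the rounded data. For exponential families on an interval with analytic canonical statistics, this holds for all large sample sizes precisely when those statistics can be chosen to be polynomials with rational coefficients, or a single function $\log|s-r|$ with $r$ rational. The main step concerns an arbitrary analytic $g$. Unless $g$ is a polynomial or an affine function of such a logarithm, the number $\sum g(x_i)$ determines the rounded sample, up to order and the affine symmetries of $g$, with probability tending to 1.

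**1. Introduction.** A continuous model is usually justified as an approximation to a model for data recorded with finite accuracy. Evans and Jang [5] make this the basis of their approach to model checking. For a statistic $T$ with probability function $p_T$ and observed data $x_0$, they start from the $P$-value

$$(1)\qquad P(p_T(T(X))\le p_T(T(x_0))).$$

When $T$ is the full data, they show under regularity conditions that refining the measurements takes (1) to

$$(2)\qquad P(f(X)\le f(x_0)),$$

where $f$ is the density of $X$. For other statistics they propose an invariant $P$-value, obtained by removing the effect of volume distortion from the density of $T$. A parametric model is then checked within the conditional distribution of the data given a minimal sufficient statistic $W$. Such conditional checks have been developed for several standard families; see, for example, [12].

The limit theorem of [5] does not cover statistics that are many-to-one, and so it does not say whether the conditional distribution itself approximates a discrete one. Let $X_N$ be the sample $X=(X_1,\ldots,X_n)$ with each coordinate rounded to the nearest multiple of $1/N$. The question is whether, as $N\to\infty$ with $n$ fixed,

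$$(3)\qquad E(\varphi(X_N)\mid W(X_N))\to E(\varphi(X)\mid W(X))$$

in probability, for every bounded continuous $\varphi$.

We answer this for all exponential families on an interval with analytic canonical statistics. There are just two classes for which (3) holds when $n$ is large. One has polynomial canonical statistics with rational coefficients and includes the normal family. The other has a single logarithmic statistic and includes the Pareto family with known scale. For every other family, (3) fails whenever $n$ exceeds the dimension of $W$. The failure can be complete. In the two-parameter gamma, beta, lognormal and inverse Gaussian families, the conditional version of (1) equals 1 with probability tending to 1, for any symmetric discrepancy statistic and any absolutely continuous distribution of the data.

Behind this is a theorem on the equation

$$(4)\qquad g(x_1)+\cdots+g(x_n)=g(y_1)+\cdots+g(y_n),$$

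where the variables are multiples of $1/N$ in a compact interval. We prove that, for every analytic $g$ other than a polynomial or a function $a+b\log|s-r|$ with $r$ rational, and for every $n$, all but a proportion $O(N^{-\delta})$ of the points $x$ admit only the obvious solutions $y$. Both exceptions are necessary.

Earlier results of this kind treat particular functions at the integers $1,\ldots,N$. They cover reciprocals [11], powers whose degree is large relative to $n$ [15], logarithms with an irrational shift [9], logarithms of polynomials [19] and irrational powers [8]. These papers count the nontrivial pairs $(x,y)$, which is finer information than our count of the points $x$. What is new here is that no form is assumed for $g$. The closest work is that of Harrison [8], who applies the Pila–Wilkie method to (4), and of Wang and Xu [19], whose divisibility argument we adapt in one part of Lemma 7. In statistics, the sensitivity of exact conditional sample spaces to the rounding of covariates is discussed in [4].

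In Section 2, we prove the theorem on (4). In Section 3, we classify the families satisfying (3) and find the limits of the associated $P$-values. Section 4 contains some concluding remarks.

**2. Additive statistics on a grid.** Let $g$ be real analytic on an open interval $I$, let $K\subset I$ be a compact interval and put $T(x)=\sum_{i=1}^n g(x_i)$. A *grid point* is a point with all coordinates in $N^{-1}\mathbb Z$, and $K_N$ is the set of grid points of $K$. We write $A\ll B$ for $A=O(B)$. Implied constants may depend on $g$, $K$, $n$ and an arbitrarily small $\varepsilon>0$, whose value may change from line to line.

We call $g$ *exceptional* if it is a polynomial or equals $a+b\log|s-r|$ with $r\in\mathbb Q$. A *symmetry* of $g$ is a nonconstant affine map $\gamma$ with rational coefficients such that $I\cap\gamma^{-1}I$ is nonempty and $g\circ\gamma-g$ is constant on it. For example, $s\mapsto -s$ is a symmetry of an even function. We say that $y$ is a *copy* of $x$ if $y_{\pi(i)}=\gamma_i(x_i)$ for some permutation $\pi$ and symmetries $\gamma_i$. A point $x\in K_N^n$ is *ambiguous* if $T(y)=T(x)$ for some $y\in K_N^n$ that is not a copy of $x$.

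THEOREM 1. *Suppose that $g$ is not exceptional and $n\ge1$. Then:*

(i) *the number of copies in $K^n$ of a point of $K^n$ is bounded;*

(ii) *for some $\delta=\delta(g,n)>0$, the number of ambiguous points is $O(N^{n-\delta})$;*

(iii) *if $g'$ is not a rational function, then any $\delta<1/2$ can be used.*

In particular, if the identity is the only symmetry, then $T$ takes $(1+o(1))|K_N|^n/n!$ values on $K_N^n$, which is asymptotically the largest possible number. Two examples show that the list of exceptions and the exponent in (iii) are sharp.

EXAMPLE 1 (Exceptional functions). If $g$ is a polynomial of degree $k$, then $T$ is a function of the first $k$ power sums, and so it takes $O(N^{k(k+1)/2})$ values on $K_N^n$. If $g=\log|s-r|$ with $r$ rational, then $T$ is a function of a product of $n$ integers of size $O(N)$. For $n\ge2$ it takes $o(N^n)$ values, by Erdős's multiplication table theorem (see [7]). In both cases, when $n$ is large, only $o(N^n)$ points lie in level sets of bounded size.

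EXAMPLE 2 (The exponent $1/2$). The function $g(s)=\sin(2\pi\log\log s/\log2)$ on $(1,\infty)$ satisfies $g(s^2)=g(s)$. Take $K=[2,9]$ and $N=M^2$. If $x_1\in[2,3]$ is a multiple of $1/M$, then $(x_1^2,x_2,\ldots,x_n)$ is a grid point with the same value of $T$ as $x$. By Lemma 2 below, it is a copy of $x$ for only $O(N^{n-1})$ points $x$. So there are $\gg N^{n-1/2}$ ambiguous points.

For the proof, we call a set *definable* if it belongs to the o-minimal structure $\mathbb R_{\rm an}$. This includes every set described by polynomial inequalities, restrictions of $g$ to compact intervals, logical operations and real quantifiers. We use three known facts about subsets of a fixed bounded region.

(F1) In a definable family, the subsets of $\mathbb R$ that contain no interval have bounded cardinality [17]. By slicing, the subsets of $\mathbb R^m$ with empty interior contain $O(N^{m-1})$ grid points, uniformly over the family.

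(F2) In a definable family of subsets of $\mathbb R^m$ of dimension less than $m$, the grid points of each member lie on $O(N^\varepsilon)$ algebraic hypersurfaces whose degree is bounded in terms of $m$ and $\varepsilon$, uniformly over the family. This is the main lemma of Pila and Wilkie [14].

(F3) An irreducible variety of dimension $m\ge1$ and degree $\nu$ contains $O(N^{m-1+1/\nu+\varepsilon})$ grid points. The constant depends on the variety only through $\nu$ and the ambient dimension [13].

We begin with two lemmas on affine maps. The first gives Theorem 1(i).

LEMMA 2. *If $g$ is not exceptional, then the set $\Gamma_K$ of symmetries with $K\cap\gamma^{-1}K\ne\emptyset$ is finite.*

PROOF. Choose a bounded open interval $J\supset K$ with closure in $I$. Consider the real pairs $(a,b)$, $a\neq0$, such that, for $\gamma(s)=as+b$, the set $J\cap\gamma^{-1}J$ is nonempty and $g\circ\gamma-g$ is constant on it. These pairs form a definable set containing $\Gamma_K$. If it is infinite, then it contains a $C^1$ arc with velocity $(\dot a,\dot b)\ne0$. Differentiating along the arc shows that $g'(as+b)(\dot as+\dot b)$ is constant on an interval. So $g$ is affine, or is an affine function of $\log|s-r|$ for some real $r$. As $g$ is not exceptional, the second alternative holds with $r$ irrational. Every symmetry must then fix $r$, and the only rational affine map that does so is the identity. $\square$

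LEMMA 3. *Suppose that $g$ is not a polynomial and $\Lambda$ is an affine map of $\mathbb R^n$ with rational coefficients. The number of $x\in K_N^n$ such that $\Lambda x\in K^n$, $T(\Lambda x)=T(x)$ and $\Lambda x$ is not a copy of $x$ is $O(N^{n-1})$, uniformly in $\Lambda$.*

PROOF. Write $\Lambda=(\ell_1,\ldots,\ell_n)$. By (F1), we may suppose that $\sum g(x_i)=\sum g(\ell_j(x))$ on an open set. We argue as in the Darmois–Skitovich theorem [10]. Suppose that, for some $i$, no $\ell_j$ is a nonconstant function of $x_i$ alone. Each of the other $2n-1$ terms of the identity is then annihilated by a directional derivative that does not annihilate $x_i$. Applying all these derivatives gives $g^{(2n-1)}=0$, a contradiction. Hence $\ell_{\pi(i)}(x)=\gamma_i(x_i)$ for a permutation $\pi$ and nonconstant affine maps $\gamma_i$. Separating variables shows that each $\gamma_i$ is a symmetry, so $\Lambda x$ is always a copy of $x$. $\square$

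Let $Z=\{(x,y)\in K^{2n}:T(x)=T(y)\}$. For an irreducible variety $V\subset\mathbb C^{2n}$ defined over $\mathbb Q$, let $Z_N(V)$ be the set of grid points of $Z$ that are nonsingular points of $V$ and near which $T(x)-T(y)$ vanishes identically on $V$. At a nonsingular real point, vanishing on a real neighborhood is equivalent to vanishing on a complex one. Near any point of $Z_N(V)$, we thus have

$$(5)\qquad \sum_i g'(x_i)\,dx_i=\sum_j g'(y_j)\,dy_j\quad\text{on }V.$$

The next lemma is a form of the Pila–Wilkie theorem; see also [2].

LEMMA 4. *The grid points of $Z$ are covered by $O(N^\varepsilon)$ sets $Z_N(V)$, where the degrees of the varieties $V$ are bounded independently of $N$.*

PROOF. We start with $\mathbb C^{2n}$ and lower the dimension. Let $V$ be irreducible, of bounded degree and of dimension $m\ge1$. If $V$ is not defined over $\mathbb Q$, then its rational points lie in its intersection with a different conjugate, which is a proper subvariety of bounded degree.

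Suppose that $V$ is defined over $\mathbb Q$. Its singular points lie in a proper subvariety of bounded degree. Consider the nonsingular points of $V$ in $Z$ near which $T(x)-T(y)$ does not vanish identically on $V$. They form a set with empty interior in an $m$-dimensional real manifold, and this set belongs to a definable family as $V$ varies. Project it onto $m$ coordinates that are algebraically independent on $V$, and apply (F2). Its grid points lie on $O(N^\varepsilon)$ hypersurfaces of bounded degree, none of which contains $V$.

By Bézout's theorem, the grid points of $Z\cap V$ outside $Z_N(V)$ therefore lie on $O(N^\varepsilon)$ irreducible varieties of bounded degree and smaller dimension. The process ends after at most $2n$ steps. $\square$

By (F3), a nonlinear variety of dimension $n$ contains few grid points. The difficulty is with varieties of larger dimension. We treat these in three ways, according to the nature of $g'$.

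LEMMA 5. *If $g'$ is not an algebraic function and $Z_N(V)\ne\emptyset$, then $\dim V\le n$.*

PROOF. Let $m=\dim V$, and relabel the coordinates as $z_1,\ldots,z_{2n}$ so that the first $m$ are algebraically independent on $V$. Near a suitable point where (5) holds, these are local coordinates and the others are algebraic functions of them. Then (5) gives

$$g'(z_a)=\sum_{l>m}\pm g'(z_l)\,\partial z_l/\partial z_a,\qquad a=1,\ldots,m.$$

If $m>2n-m$, it follows that $g'(z_1),\ldots,g'(z_m)$ are linearly dependent over a field algebraic over $\mathbb C(z_1,\ldots,z_m)$. But the graph of $g'$ over any small disc is Zariski dense in $\mathbb C^2$, so a product of $m$ such graphs is Zariski dense in $\mathbb C^{2m}$. These $m$ functions are therefore algebraically independent over $\mathbb C(z_1,\ldots,z_m)$, a contradiction. $\square$

When $g'$ is algebraic, varieties of larger dimension do occur. If $g'$ is not rational, we show that their rational points lie over few values of $x$.

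LEMMA 6. *Suppose that $g'$ is algebraic but not rational. There is a set $H\subset\mathbb Q^n$, with $|H\cap K_N^n|\ll N^{n-1/2}\log N$, that has the following property. If the first $n$ coordinates are algebraically independent on $V$ and $Z_N(V)$ contains a point $(x,y)$ with $x\notin H$, then $\dim V=n$.*

PROOF. Let $\Phi(s,g'(s))=0$, where $\Phi(s,w)$ is irreducible over $\mathbb C$ and has degree $\nu\ge2$ in $w$. Let $F\subset\mathbb C$ be the field generated by its coefficients. Let $H$ consist of the rational $x\in I^n$ for which some $\Phi(x_i,\cdot)$ fails to have $\nu$ distinct roots, or for which

$$[F(g'(x_1),\ldots,g'(x_n)):F]<\nu^n.$$

We first count the grid points of $H$. Recall that a subset of $F^n$ is *thin* if it is covered by a hypersurface and finitely many sets $\{x:G(x,\cdot)\text{ has a root in }F\}$, where $G\in F[x,w]$ is absolutely irreducible and monic of degree at least 2 in $w$. The product of $n$ copies of the curve $\Phi=0$ is absolutely irreducible and has degree $\nu^n$ over $x$-space. So $H$ is thin in $F^n$ ([16], Section 3.3).

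It is then also thin in $\mathbb Q^n$. Indeed, thinness descends through finite extensions ([16], Section 3.2). To descend from $\mathbb Q(t_1,\ldots,t_l)$ to $\mathbb Q$, rescale $w$ so that $G\in\mathbb Q[t,x,w]$. For rational $x$, any root in $\mathbb Q(t)$ then lies in $\mathbb Q[t]$, and we can specialize $t$ to a rational value at which $G$ remains absolutely irreducible.

We may thus take $G\in\mathbb Z[x,w]$. There are $c<1$ and a set of primes $p$ of positive density such that $G(x,\cdot)$ has a root modulo $p$ for at most $cp^n$ classes $x$ ([16], Section 3.6). When $p\nmid N$, this confines $Nx$ to at most $cp^n$ classes modulo $p$. Only $O(\log N)$ primes divide $N$, so $\gg N^{1/2}/\log N$ usable primes remain below $N^{1/2}$. The large sieve ([16], Chapter 10) now gives the stated bound.

Next, let $(x,y)\in Z_N(V)$ with $x\notin H$, and put $m=\dim V$. Since this is a nonsingular rational point, the coordinate functions have expansions $x_i+\xi_i$ and $y_j+\upsilon_j$, where $\xi_i,\upsilon_j\in\mathbb Q[[t_1,\ldots,t_m]]$ have no constant term. Thus (5) is an identity of formal series,

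$$(6)\qquad\sum_i g'(x_i+\xi_i)\,d\xi_i=\sum_j g'(y_j+\upsilon_j)\,d\upsilon_j.$$

Let $\rho\ge1$ be the dimension of the $\mathbb C$-span of the differences of the roots of $\Phi$ in a splitting field over $\mathbb C(s)$. For rational $s$, let $M(s)$ be the span of the differences of those roots of $\Phi(s+t,\cdot)$ that lie in $\mathbb C[[t]]$. Then $\dim M(s)\le\rho$, with equality at each $x_i$. Put

$$A_i=\{h(\xi_i)\,d\xi_i:h\in M(x_i)\},\qquad B_j=\{h(\upsilon_j)\,d\upsilon_j:h\in M(y_j)\}.$$

Automorphisms of $\mathbb C$ over $F$ act on the coefficients of (6) and fix every $\xi_i$ and $\upsilon_j$. As $x\notin H$, they act transitively on the $\nu^n$ choices of one root of each $\Phi(x_i,\cdot)$. Each such root is the constant term of exactly one power series root. So we can replace the series of $g'$ at one $x_i$ by any other root, while fixing its series at the remaining coordinates of $x$. Subtracting (6) from the resulting identities gives

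$$A_i\subset B_1+\cdots+B_n\qquad\text{for every }i.$$

The forms $d\xi_i$ are linearly independent over the fraction field of $\mathbb C[[t_1,\ldots,t_m]]$, by the hypothesis on the first $n$ coordinates. Hence $\sum A_i$ has dimension $n\rho$, while each $B_j$ has dimension at most $\rho$. It follows that every $B_j$ is nonzero and lies in $\sum A_i$. So every $d\upsilon_j$ is a linear combination of the $d\xi_i$ over the fraction field. The differentials of all the coordinates span a space of dimension $m$, and therefore $m=n$. $\square$

The remaining case is handled by divisibility.

LEMMA 7. *Suppose that $g$ is not exceptional and $g'$ is rational. There is $\delta_0=\delta_0(g,n)>0$ such that, uniformly in $V$, only $O(N^{n-\delta_0})$ points $x$ occur in a pair $(x,y)\in Z_N(V)$ in which $y$ is not a copy of $x$.*

PROOF. *Step 1: a relation with algebraic coefficients.* By partial fractions,

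$$g'=R'+\sum_l\lambda_l\,h_l'/h_l,$$

where $R,h_l\in\mathbb C(s)$ and the $\lambda_l$ form a $\mathbb Z$-basis of the group generated by the residues of $g'$. The finite poles of $R$, and the finite zeros and poles of the $h_l$, are poles of $g'$ and so lie outside $I$. Since $g$ is not a polynomial, either $R$ has a finite pole or some $h=h_l$ is nonconstant.

Put $R_V=\sum_i (R(x_i)-R(y_i))$ and $H_l=\prod_i h_l(x_i)/h_l(y_i)$. By (5), $dR_V+\sum\lambda_l\,dH_l/H_l=0$ on $V$. As in [1], take residues along the prime divisors of a smooth projective model of $V$. This gives $\sum\lambda_l\operatorname{ord}H_l=0$ along each divisor, so all these orders vanish. Each $H_l$ is therefore constant on $V$, and then so is $R_V$.

Fix $(x^*,y^*)\in Z_N(V)$. Every $(x,y)\in Z_N(V)$ satisfies

$$(7)\qquad\sum_i\,(R(x_i)-R(y_i))=\sum_i\,(R(x_i^*)-R(y_i^*)),\qquad \prod_i\frac{h(x_i)}{h(y_i)}=\prod_i\frac{h(x_i^*)}{h(y_i^*)}.$$

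We use the first relation if $R$ has a finite pole, and the second otherwise. Write the function used as $c\prod(s-\alpha)^{m_\alpha}$, with distinct $\alpha$ and nonzero integers $m_\alpha$.

We may assume that $c$ and the $\alpha$ are algebraic. For this, apply a $\overline{\mathbb Q}$-algebra homomorphism to $\overline{\mathbb Q}$ from the algebra generated by $c^{\pm1}$, the $\alpha$ and the $(\alpha-\alpha')^{-1}$, chosen to send every transcendental $\alpha$ to a nonreal number. Such a choice exists because a nonconstant regular function on an irreducible complex variety is nonreal on a dense open set, and algebraic points are dense. The chosen relation in (7) is preserved, since no denominator becomes zero. This choice depends only on $g$.

*Step 2: divisibility.* Let $E(s)=\prod(s-\alpha)^{|m_\alpha|}$, where the product is over the poles in the first case and over all $\alpha$ in the second. Let $F$ be a Galois number field containing $c$ and the $\alpha$. If $E$ is a power of $s-r$ with $r\in\mathbb Q$, let $Q\in\mathbb Z[s]$ be a nonzero constant multiple of $s-r$. Otherwise, let $Q\in\mathbb Z[s]$ be a nonzero constant multiple of the norm of $E$ from $F$ to $\mathbb Q$; it then has at least two distinct roots. Let $k=\deg Q$ and let $e$ be the largest multiplicity of a root. For $s\in K_N$, put

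$$\langle s\rangle=N^k|Q(s)|,$$

a positive integer of size $O(N^k)$.

Choose an integer $C\geq1$ such that, at all primes not dividing $C$, the $\alpha$ and their conjugates are integral, while their nonzero differences, $c$ and the leading coefficient of $Q$ are units. Let $a_i$ be the largest divisor of $\langle x_i\rangle$ that is prime to

$$\Delta_i=CN\prod_l\langle x_l^*\rangle\langle y_l^*\rangle\prod_{l\ne i}\langle x_l\rangle.$$

The $a_i$ are pairwise coprime. We claim that

$$(8)\qquad a_1\cdots a_n\ \text{ divides }\ \langle y_1\rangle\cdots\langle y_n\rangle.$$

Let $p\mid a_i$ be prime and let $v$ be any extension of the $p$-adic valuation to $F$. For $s\in K_N$, each $v(s-\alpha)$ is nonnegative and at most one is positive. In the first case, $v(R(s))\ge-v(E(s))$, with equality when $v(E(s))>0$. In the second case, $|v(h(s))|=v(E(s))$. Also, $v(E(s))=0$ at the starred points and at $x_l$ for $l\ne i$. In either case, (7) implies $v(E(x_i))\le\sum_jv(E(y_j))$. Summing over the conjugates of $v$ proves (8).

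*Step 3: the $a_i$ are usually large.* For a positive integer $w\ll N^k$, we have

$$(9)\qquad|\{s\in K_N:w\mid\langle s\rangle\}|\ll N^{1+\varepsilon}/\min(N,w^{1/k}),$$

and $1/k$ can be replaced by $1/e$ when $w$ is prime to $CN$. To see this, write $\langle u/N\rangle=|c_0\prod(u-\beta N)|$, where $\beta$ runs over the $k$ roots of $Q$. If $p^\nu$ divides this number, then one factor $u-\beta N$ has valuation at least $(\nu-v_p(c_0))/k$. When $p\nmid CN$, only one distinct root can contribute, and its factor has valuation at least $\nu/e$. So $u$ lies in one of at most $k^{\omega(w)}\ll N^\varepsilon$ classes to a modulus $\gg w^{1/k}$, or $w^{1/e}$, respectively. Here $\omega$ counts distinct prime factors.

Put $\eta=1/(8(n+k)^3)$. If $\langle x_i\rangle<N^{k-\eta/2}$, then $x_i$ is within $O(N^{-\eta/(2k)})$ of a root of $Q$. Next, fix the coordinates of $x$ other than $x_i$. The integer $\langle x_i\rangle/a_i$ is composed of primes dividing $\Delta_i\le N^{O(1)}$. The number of such integers of size $O(N^k)$ is

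$$\ll N^{k\varepsilon}\prod_{p\mid\Delta_i}(1-p^{-\varepsilon})^{-1}\ll N^{O(\varepsilon)}.$$

Apply (9) to each of them that exceeds $N^{\eta/2}$. We find that, after discarding $O(N^{n-\eta/(2k)+\varepsilon})$ points $x$, we have $a_i\ge N^{k-\eta}$ for all $i$.

By (8), there are positive integers $w_{ij}$ such that $a_i=\prod_jw_{ij}$ and $b_j=\prod_iw_{ij}$ divides $\langle y_j\rangle$. Since $\prod b_j=\prod a_i$ and every $b_j\ll N^k$, we obtain

$$(10)\qquad a_i\ge N^{k-\eta},\qquad b_j\gg N^{k-n\eta}.$$

*Step 4: $Q$ has at least two distinct roots.* Here we adapt [19]. Fix $j$ and put $\mu_i=w_{ij}^{1/e}$. By the divisor bound, there are $O(N^{1+\varepsilon})$ choices for $y_j,w_{1j},\ldots,w_{nj}$. By (9), the choices satisfying

$$\prod_i\min(N,\mu_i)\ge N^{1+\eta}$$

account for $O(N^{n-\eta+\varepsilon})$ points $x$ in total. We discard these points.

Since $e<k$, (10) gives $\prod\mu_i\gg N^{1+1/(2k)}$. So, for a remaining choice and large $N$, some $\mu_i$ exceeds $N$ and the product of the others is less than $N^\eta$. For this $i$, we have $w_{ij}\gg N^{k-(n+k)\eta}$. As $w_{ij}$ divides both $\langle x_i\rangle$ and $\langle y_j\rangle$, it follows that

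$$bQ(x_i)=aQ(y_j)$$

for nonzero integers $a,b$ of size $O(N^{1/8})$.

There are $O(N^{1/4})$ such curves. By (F3), their components that are not rational lines account for $O(N^{3/4+\varepsilon})$ values of $x_i$, which we discard. A component that is a line is the graph of an affine map permuting the roots of $Q$. There are at most $k^2$ such maps, as $Q$ has two distinct roots. Doing this for every $j$ shows that $y=\Lambda x$, where $\Lambda$ belongs to a fixed finite set of rational affine maps. Lemma 3 completes this case.

*Step 5: $Q$ is a multiple of $s-r$.* Now $k=1$, and $\langle s\rangle$ determines $s$ because $K$ lies on one side of $r$. By (10), there are $O(N^{2n^2\eta})$ choices for the $2n$ cofactors $\langle x_i\rangle/a_i$ and $\langle y_j\rangle/b_j$. Also, for every $i$ there is a $j$ with $w_{ij}\ge N^{1/(2n)}$.

Fix such a pair $(i,j)$, the cofactors and all the entries of the matrix $(w_{ll'})$ except $w=w_{ij}$. The fixed entries have product $O(N^{n-1/(2n)})$, so there are $O(N^{n-1/(4n)+\varepsilon})$ ways to do this. All coordinates are now determined except $x_i=r+Aw$ and $y_j=r+Bw$, where $A$ and $B$ are fixed nonzero rationals. The original equation (4) prescribes the value of $g(r+Aw)-g(r+Bw)$. By (F1), this leaves $O(1)$ values of $w$, unless $s\mapsto r+(B/A)(s-r)$ is a symmetry.

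So, after discarding $O(N^{n-1/(4n)+\varepsilon})$ points $x$, for each $i$ there are $j(i)$ and $\gamma_i\in\Gamma_K$ with $y_{j(i)}=\gamma_i(x_i)$. By Lemma 2, an equality $\gamma_i(x_i)=\gamma_l(x_l)$ with $i\ne l$ is possible for only $O(N^{n-1})$ points $x$. For the other points, $i\mapsto j(i)$ is a permutation and $y$ is a copy of $x$. $\square$

PROOF OF THEOREM 1. Part (i) follows from Lemma 2. If $g'$ is rational, then (ii) follows from Lemmas 4 and 7 with $\varepsilon<\delta_0$.

Suppose that $g'$ is not rational, and consider a variety $V$ from Lemma 4. We count the points $x$ made ambiguous by a pair in $Z_N(V)$. If the first $n$ coordinates are algebraically dependent on $V$, then $x$ lies on a hypersurface of bounded degree and the count is $O(N^{n-1})$. Otherwise, there are three possibilities. If $\dim V>n$, then $x\in H$ by Lemmas 5 and 6. If $\dim V=n$ and $V$ is not linear, then (F3) gives $O(N^{n-1/2+\varepsilon})$. If $\dim V=n$ and $V$ is linear, then it is the graph of a rational affine map and Lemma 3 gives $O(N^{n-1})$. Summing over the $O(N^\varepsilon)$ varieties proves (ii) and (iii). $\square$

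**3. Model checking.** Consider an exponential family on $I$ with canonical statistics $g_1,\ldots,g_d$, where $d\geq1$. We suppose that these are real analytic and that $1,g_1,\ldots,g_d$ are linearly independent. Let $\mathcal G$ be the real span of these $d+1$ functions, and put

$$W(x)=\Big(\sum_ig_1(x_i),\ldots,\sum_ig_d(x_i)\Big).$$

A different basis of $\mathcal G$ gives an equivalent statistic. We allow $X$ to have any density $f$ on $I^n$, so in particular it may be a sample from any member of the family. We write $x_N$ for the rounding of $x$. When $X_N\notin I^n$, an event whose probability tends to 0, all statistics are assigned one extra value.

THEOREM 8. *For any density $f$ on $I^n$:*

(i) *if $\mathcal G$ is spanned by polynomials with rational coefficients and degree at most $k$, then* (3) *holds for every $n\ge k(k+1)+3$;*

(ii) *if $\mathcal G$ is spanned by $1$ and $\log|s-r|$ with $r\in\mathbb Q$, then* (3) *holds for every $n$;*

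(iii) *in every other case, and for every $n>d$,* (3) *fails for some bounded continuous $\varphi$.*

We prove (iii) first. Parts (i) and (ii) then follow from Lemmas 9–11.

PROOF OF (iii). Let $Y_N$ be a conditionally independent replicate of $X_N$ given $W(X_N)$, and let $Y$ be one of $X$ given $W(X)$. Suppose that (3) holds. Then $E\varphi_1(X_N)\varphi_2(Y_N)\to E\varphi_1(X)\varphi_2(Y)$ for bounded continuous $\varphi_1,\varphi_2$, so $(X_N,Y_N)$ converges in distribution to $(X,Y)$.

For any analytic $p\notin\mathcal G$, the derivatives $g_1',\ldots,g_d',p'$ are linearly independent. As $n>d$, the map $x\mapsto(W(x),\sum p(x_i))$ has rank $d+1$ almost everywhere, and so its value at $X$ has a density. Hence the conditional distribution of $\sum p(Y_i)$ given $X$ has no atoms.

Suppose first that $\mathcal G$ consists of polynomials. Each $g\in\mathcal G$ can be written as $\sum\beta_lp_l$, with $p_l\in\mathbb Q[s]$ and the $\beta_l$ linearly independent over $\mathbb Q$. Since we are not in case (i), some such $p=p_l$ lies outside $\mathcal G$. At rational points, $\sum g(x_i)$ determines $\sum p(x_i)$. The latter sum therefore agrees at $X_N$ and $Y_N$ with probability tending to 1. Passing to the limit gives $\sum p(X_i)=\sum p(Y_i)$ almost surely, a contradiction.

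Otherwise, $\mathcal G$ contains a function $g$ that is not exceptional. For if all its members were exceptional, it would contain some $\log|s-r|$. Since we are not in case (ii), it would also contain a nonconstant polynomial or a second logarithm, and the sum of the two is not exceptional.

By Lemma 2, the set $S_K$ of pairs $(x,y)\in K^{2n}$ with $y$ a copy of $x$ is closed. By Theorem 1, the rounding cells of the ambiguous points have total volume $O(N^{-\delta})$, so

$$(11)\qquad P((X_N,Y_N)\in K^{2n}\setminus S_K)\to0.$$

Apply the portmanteau theorem to the open set $(\operatorname{int}K)^{2n}\setminus S_K$, and let $K$ increase to $I$. We find that $Y$ is almost surely one of the countably many copies of $X$. This again contradicts the absence of atoms. $\square$

For the positive results, we show that the arithmetic information in $W(X_N)$ says nothing further, in the limit, about the location of $X$. Call $\psi\in L^\infty(I^n)$ a *rounding limit* if it is a weak-star limit, along a subsequence, of functions $\psi_N(x)=\Psi_N(W(x_N))$ with $|\Psi_N|\le1$.

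LEMMA 9. *If every rounding limit is almost everywhere a function of $W$, then* (3) *holds for every density $f$.*

PROOF. We may replace $\varphi(X_N)$ by $\varphi(X)$ in (3). Write $\varphi=\varphi_1\circ W+\varphi_0$, where $E(\varphi_0(X)\mid W(X))=0$. Since $W(X_N)\to W(X)$, approximating $\varphi_1$ by bounded continuous functions shows that $E(\varphi_1(W(X))\mid W(X_N))\to\varphi_1(W(X))$ in mean. For a suitable choice of signs $\Psi_N$,

$$E|E(\varphi_0(X)\mid W(X_N))|=\int\varphi_0\psi_Nf\,dx.$$

By weak-star compactness, each limit point of the right side is $\int\varphi_0\psi f\,dx$ for some rounding limit $\psi$, and this integral is 0. $\square$

The polynomial case is an application of the classical circle method.

LEMMA 10. *In case* (i) *of Theorem* 8*, every rounding limit is a function of $W$.*

PROOF. Put $\kappa=k(k+1)/2$ and $m(x)=(\sum x_i,\ldots,\sum x_i^k)$. We may take $W=Am$ for a rational matrix $A$. For $h\in\mathbb Z^k$, write $h^{(N)}=(h_1/N,\ldots,h_k/N^k)$. For a compact box $B=\prod B_i\subset I^n$, we have, uniformly in $h$,

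$$(12)\qquad|\{u\in\mathbb Z^n\cap NB:m(u)=h\}|=N^{n-\kappa}\big(\mathfrak S(h)J_B(h^{(N)})+o(1)\big).$$

Here $J_B$ is the continuous density of the image under $m$ of Lebesgue measure on $B$. The function $\mathfrak S$ is a uniform limit of periodic functions and does not depend on $B$ or $N$.

We recall the derivation. With $\mathrm e(t)=\exp(2\pi it)$, the count is $\int_{[0,1]^k}\prod_iS_i(\alpha)\,\mathrm e(-\alpha\cdot h)\,d\alpha$, where $S_i(\alpha)=\sum_{u\in NB_i}\mathrm e(\sum_j\alpha_ju^j)$. Vinogradov's mean value theorem above the critical exponent [3, 20] gives $\int|S_i|^{2\kappa+2}\ll N^{\kappa+2}$. By Weyl's theorem ([6], Section 4), for each $\eta>0$ there is $L$ such that, for large $N$, we have $|S_1(\alpha)|\le\eta N$ outside the arcs

$$\alpha_j=a_j/q+\beta_jN^{-j},\qquad q\le L,\quad \gcd(q,a_1,\ldots,a_k)=1,\quad|\beta_j|\le L.$$

Since $n\ge2\kappa+3$, Hölder's inequality bounds the contribution from outside these arcs by $O(\eta N^{n-\kappa})$. On the arcs, $S_i(\alpha)/N$ converges uniformly to the product of

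$$S(a,q)=\frac1q\sum_{u=1}^q\mathrm e\Big(\sum_ja_ju^j/q\Big)\quad\text{and}\quad\int_{B_i}\mathrm e\Big(\sum_j\beta_js^j\Big)ds.$$

These are $O(q^{-1/k+\varepsilon})$ and $O((1+|\beta|)^{-1/k})$, respectively ([18], Theorems 7.1 and 7.3). As $n>k(k+1)$, the resulting sum and integral converge absolutely when $L\to\infty$. Fourier inversion gives (12), with $\mathfrak S(h)=\sum_{q,a}S(a,q)^n\mathrm e(-a\cdot h/q)$.

Now let $\psi$ be a rounding limit. For $t\in\mathbb R^k$, put $\Theta_N(t)=\Psi_N(Ah^{(N)})\mathfrak S(h)$, where $h_j=\lfloor N^jt_j\rfloor$. Along a further subsequence, $\Theta_N$ has a weak-star limit $\Theta$. By (12),

$$\int_B\psi\,dx=\int\Theta J_B\,dt=\int_B\Theta(m(x))\,dx$$

for every box $B$, so $\psi=\Theta\circ m$ almost everywhere.

Let $v\in\mathbb Z^k\cap\ker A$ and $\lambda\in\mathbb R$. Given $\eta>0$, choose $q$ so that $\mathfrak S$ is within $\eta$ of a function of period $q$, and choose $\lambda_N\in(q/N)\mathbb Z$ tending to $\lambda$. Translating $t$ by $\lambda_Nv$ changes neither $Ah^{(N)}$ nor $h$ modulo $q$, so it changes $\Theta_N$ by at most $2\eta$. Hence $\Theta$ is invariant under translation by $\lambda v$. Since $A$ is rational, such vectors span $\ker A$. Thus $\Theta(t)$ is a function of $At$, as required. $\square$

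For the logarithm, the level sets are sets of factorizations of an integer. We use a mean square argument of the kind developed for the distribution of divisors in [7].

LEMMA 11. *In case* (ii) *of Theorem* 8*, every rounding limit is a function of $W$.*

PROOF. We may suppose that $n\ge2$. Use the coordinates $t_i=|x_i-r|$, so that $W$ is equivalent to $t_1\cdots t_n$. Along a subsequence, the grid values of each $t_i$ are the numbers $U/M$ with $U\equiv c\pmod q$, where $q$ is the denominator of $Nr$, the coprime integers $c,q$ are fixed and $M=qN$. Extend $\psi_N$ to $(0,\infty)^n$ by the same formula, and pass to a weak-star limit $\psi$ there.

It is enough to prove that

$$\int\psi(t)F(\log t_1)\,\varphi(t_1t_2,t_3,\ldots,t_n)\,dt=0$$

for smooth $F$ and $\varphi$, compactly supported in $\mathbb R$ and $(0,\infty)^{n-1}$, with $\int F=0$. Indeed, this makes $\psi$ invariant under $(t_1,t_2)\mapsto(\lambda t_1,t_2/\lambda)$, and the same argument applies to every pair of coordinates. Replace $\psi$ by $\psi_N$ and the integral by a sum over the grid, group terms by the value of $U_1U_2$, and detect the congruence with characters. We see that it suffices to prove, for each Dirichlet character $\chi$ modulo $q$ and each $C>0$, that

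$$(13)\qquad S(M)=\frac1{M^2}\sum_{\ell\le CM^2}\Big|\sum_{U\mid\ell}\chi(U)F(\log(U/M))\Big|\to0.$$

Fix $z\ge3$ and put $c_z=\prod_{p\le z}(1-1/p)$. Below, $m$ runs over the positive integers with no prime factor greater than $z$, and $\tau(m)$ is the number of divisors of $m$. Put

$$G_m(s)=\sum_{a\mid m}\chi(a)F(s+\log a).$$

Separating the prime factors of $\ell$ at $z$ gives

$$S(M)\le\sum_m\frac1{M^2}\sum_{mU'V'\le CM^2}|G_m(\log(U'/M))|,$$

where $U'$ and $V'$ have no prime factor up to $z$. These integers form a periodic set of density $c_z$. So the term indexed by $m$ tends to $Cc_z^2\|G_m\|_1/m$. It is also $O(\tau(m)/m)$ uniformly in $M$, and this bound is summable. Give $m$ the probability function $c_z^2\tau(m)/m$. By dominated convergence,

$$(14)\qquad\limsup_{M\to\infty}S(M)\le C\,E\big(\|G_m\|_1/\tau(m)\big).$$

We show that the right side tends to 0 as $z\to\infty$. The variable in (14) is bounded by $\|F\|_1$. As $G_m$ is supported on an interval of length $O(1+\log m)$,

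$$(15)\qquad\Big(\frac{\|G_m\|_1}{\tau(m)}\Big)^2\ll\frac{1+\log m}{\tau(m)}\cdot\frac{\|G_m\|_2^2}{\tau(m)}.$$

The events $\{p\mid m\}$ are independent, with probabilities $2/p-1/p^2$. By Chebyshev's inequality, $\tau(m)\ge2^{\omega(m)}=(\log z)^{2\log2+o(1)}$ in probability. Also, $E\log m\ll\log z$. Since $2\log2>1$, the first factor on the right of (15) tends to 0 in probability.

By Plancherel's theorem, the mean of the second factor is

$$\frac1{2\pi}\int|\hat F(t)|^2\,c_z^2\sum_m\frac1m\Big|\sum_{a\mid m}\chi(a)a^{it}\Big|^2dt.$$

The weight multiplying $|\hat F(t)|^2$ is an Euler product, and it satisfies

$$c_z^2\prod_{p\le z}\Big(1+\frac{|1+\chi(p)p^{it}|^2}p+O(p^{-2})\Big)\ll\exp\Big(2\operatorname{Re}\sum_{p\le z}\frac{\chi(p)}{p^{1-it}}\Big)\ll\Big|L\Big(1+\frac1{\log z}-it,\chi\Big)\Big|^2.$$

The last expression is $O(t^{-2}+\log^2(2+|t|))$, uniformly in $z$. Since $\hat F(0)=0$ and $\hat F$ is smooth and rapidly decreasing, the second factor in (15) has bounded mean. The bounded variable in (14) therefore tends to 0 in probability, which proves (13). $\square$

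This completes the proof of Theorem 8. We now return to the $P$-value (1), computed from the distribution of $X_N$ and regarded as a function of the unrounded data $x_0$.

THEOREM 12. *Suppose that $g$ is analytic on $I$, is not exceptional and has no symmetry other than the identity. Let $P$ have a density $f$ on $I^n$ that is invariant under permutations, and let $x_0$ be drawn from any distribution absolutely continuous with respect to $P$.*

(i) *If $g\in\mathcal G$ and $D$ is a permutation invariant statistic, then the $P$-value* (1) *for $D(X_N)$, computed conditionally on $W(X_N)$, equals $1$ with probability tending to $1$.*

(ii) *If $f(X)$ has a continuous distribution function, then the $P$-value* (1) *for $T(X_N)$, where $T(x)=\sum g(x_i)$, converges in probability to* (2).

PROOF. By absolute continuity, we may take $x_0=X$. Let $\pi_N$ be the conditional probability, given $W(X_N)$, of the observed order statistic of $X_N$. Then $E\pi_N$ is the probability that $Y_N$ is a permutation of $X_N$. Here every copy is a permutation, so (11) gives

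$$E\pi_N\ge1-2P(X_N\notin K^n)-o(1).$$

Letting $K$ increase to $I$ shows that $\pi_N\to1$ in probability. When $\pi_N>1/2$, the observed value of $D$ is the mode of its conditional distribution, and so its $P$-value is 1. This proves (i).

For (ii), apply the same argument with $W=T$. Let $p_N$ be the probability function of $T(X_N)$, and let $B_N(x)$ be the rounding cell containing $x$. When $X_N\in I^n$ has distinct coordinates,

$$p_N(T(X_N))=n!\,P(B_N(X))/\pi_N.$$

By Lebesgue's differentiation theorem, $N^np_N(T(X_N))/n!\to f(X)$ in probability. The corresponding distribution functions converge uniformly, because the limiting one is continuous. Evaluating them at the observed values proves (ii). $\square$

EXAMPLE 3 (Families satisfying (3)). The normal family with unknown mean and variance has $\mathcal G$ spanned by $1,s,s^2$, so (3) holds for $n\ge9$. The exponential and Rayleigh families, and the gamma family with known shape, also fall under Theorem 8(i). The Pareto and gamma families with known scale fall under Theorem 8(ii).

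EXAMPLE 4 (Families for which the discrete check is vacuous). For the two-parameter gamma, beta, lognormal and inverse Gaussian families, take $g(s)$ to be, respectively,

$$s+\log s,\qquad\log s+2\log(1-s),\qquad(\log s)^2,\qquad1/s.$$

None of these is exceptional. A symmetry satisfies $ag'(as+b)=g'(s)$. In each case, comparing the singularities of the two sides gives $b=0$, and substitution then gives $a=1$. So Theorem 12(i) applies for every $n$ and every absolutely continuous distribution of the data on $I^n$. Thus the gamma family satisfies (3) for large $n$ when either parameter is known, but not when both are unknown.

EXAMPLE 5 (A discrepancy statistic that has no effect). Let $X$ be a sample from the $N(0,1)$ distribution and let $T(x)=\sum e^{x_i}$. By Theorem 12(ii), the discrete $P$-value converges in probability to $P(\chi^2_n\ge\|x_0\|^2)$. Every $g$ allowed in that theorem gives the same limit. For $n\ge2$, this limit is not a function of $T(x_0)$, and so it differs from the invariant $P$-value of [5].

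**4. Conclusions.** The Koopman–Pitman–Darmois theorem singles out exponential families as the regular continuous models in which sufficiency reduces the data. Theorems 1 and 8 show that a much smaller class remains when an analytic sufficient statistic is evaluated at finely rounded real observations. Only polynomials and a single logarithm leave more than boundedly many samples compatible with a typical observed value. Among these, the polynomials must have a rational basis if the continuous conditional distribution is to be recovered.

These results concern exact conditioning on a statistic of the rounded data. They do not affect the validity of conditional tests within a continuous model. They do show that, for most of the families considered, finite accuracy of the responses is not enough to derive those tests from the discrete case. Some further specification is needed, such as which values of the statistic are to be treated as equal.

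Several questions remain. Parts (i) and (ii) of Theorem 8 give weak convergence of conditional distributions, and do not assert convergence of $P$-values that order outcomes by their probabilities. We have not sought the smallest $n$ in Theorem 8(i), or the best $\delta$ in Theorem 1 when $g'$ is rational. For vector observations, further exceptions should arise from norm forms and determinants, and we do not know the complete list.

**REFERENCES**

[1] Ax, J. (1971). On Schanuel's conjectures. *Ann. of Math.* **93** 252–268.

[2] Binyamini, G. and Novikov, D. (2017). The Pila–Wilkie theorem for subanalytic families: A complex analytic approach. *Compos. Math.* **153** 2171–2194.

[3] Bourgain, J., Demeter, C. and Guth, L. (2016). Proof of the main conjecture in Vinogradov's mean value theorem for degrees higher than three. *Ann. of Math.* **184** 633–682.

[4] Brazzale, A. R. and Davison, A. C. (2008). Accurate parametric inference for small samples. *Statist. Sci.* **23** 465–484.

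[5] Evans, M. and Jang, G. H. (2010). Invariant $P$-values for model checking. *Ann. Statist.* **38** 512–525.

[6] Green, B. and Tao, T. (2012). The quantitative behaviour of polynomial orbits on nilmanifolds. *Ann. of Math.* **175** 465–540.

[7] Hall, R. R. and Tenenbaum, G. (1988). *Divisors*. Cambridge Univ. Press.

[8] Harrison, J. (2025). Additive relations in irrational powers. arXiv:2512.04081.

[9] Heap, W., Sahay, A. and Wooley, T. D. (2023). A paucity problem associated with a shifted integer analogue of the divisor function. *J. Number Theory* **242** 660–668.

[10] Kagan, A. M., Linnik, Yu. V. and Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics*. Wiley, New York.

[11] Konyagin, S. V. and Korolev, M. A. (2016). On a symmetric Diophantine equation with reciprocals. *Proc. Steklov Inst. Math.* **294** 67–77.

[12] Lockhart, R. A., O'Reilly, F. J. and Stephens, M. A. (2007). Use of the Gibbs sampler to obtain conditional tests, with applications. *Biometrika* **94** 992–998.

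[13] Pila, J. (1995). Density of integral and rational points on varieties. *Astérisque* **228** 183–187.

[14] Pila, J. and Wilkie, A. J. (2006). The rational points of a definable set. *Duke Math. J.* **133** 591–616.

[15] Salberger, P. and Wooley, T. D. (2010). Rational points on complete intersections of higher degree, and mean values of Weyl sums. *J. Lond. Math. Soc.* **82** 317–342.

[16] Serre, J.-P. (1992). *Topics in Galois Theory*. Jones and Bartlett, Boston.

[17] van den Dries, L. and Miller, C. (1996). Geometric categories and o-minimal structures. *Duke Math. J.* **84** 497–540.

[18] Vaughan, R. C. (1997). *The Hardy–Littlewood Method*, 2nd ed. Cambridge Univ. Press.

[19] Wang, V. Y. and Xu, M. W. (2022). Paucity phenomena for polynomial products. arXiv:2211.02908.

[20] Wooley, T. D. (2019). Nested efficient congruencing and relatives of Vinogradov's mean value theorem. *Proc. Lond. Math. Soc.* **118** 942–1016.
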